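\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\inter}{\operatorname{int}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}

\title{Roughness of the monotonic regression of multivariate polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small\noindent
We ask how much smoothness survives when a smooth function $f$ on a compact rectangular domain is replaced by its monotonic regression $f^*$. It is known that $f^*$ is continuous and can have kinks. We show that kinks are far from the worst that can happen once monotonicity is imposed in four or more coordinate directions. For every $\beta>0$ there is a polynomial $f$ such that, on some open set, $f^*$ is continuously differentiable but not of class $C^{1,\beta}$ at any point. In particular, $f^*$ is nowhere twice differentiable on that set, and its gradient is not of bounded variation there. The loss of smoothness persists under all $C^2$-small perturbations of $f$. We also obtain a single $C^\infty$ function whose regression lies in no Sobolev space of order greater than one. Finally, we show that grid-wise polynomials of any fixed degree cannot, in general, approximate $f^*$ to a higher order than grid-constant functions do.
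\end{abstract}

\section{Introduction}

A model fitted to data often violates monotonicity relations that the modelled quantity is known to obey. A standard remedy is to pass to the nearest model that obeys them. Let $Q=[a_1,b_1]\times\dots\times[a_d,b_d]$ with $a_i<b_i$, and let $\sigma\in\{-1,0,1\}^d$. A function on $Q$ is called $\sigma$-monotonic if it is non-decreasing in $x_i$ whenever $\sigma_i=1$ and non-increasing in $x_i$ whenever $\sigma_i=-1$. The monotonic regression of $f\in L^2(Q)$ is
\begin{align}
p_\sigma(f):=\operatorname*{argmin}_{g\in L^2(Q)\ \sigma\text{-monotonic}}\ \int_Q|f(x)-g(x)|^2\,\mathrm dx .
\end{align}
We refer to \cite{RoWrDy} for the classical theory and to \cite{LiDu14}, \cite{Li19}, \cite{WeLaCa} for the use of such projections in multivariate estimation.
\smallskip

The initial model $f$ is typically very smooth, so one would like to know how smooth $p_\sigma(f)$ is. Continuity is preserved, as was shown by Groeneboom and Jongbloed \cite{GrJo10} for $d=1$ and by Schmid \cite{Sc20} for all $d$ and $\sigma$. Section~6 of \cite{Sc20} also points out that differentiability is lost, because the regression develops kinks. Kinks, however, are mild singularities. A piecewise smooth function with kinks is smooth almost everywhere, has a gradient of bounded variation, and is approximated to second order in $L^1$ by piecewise affine functions. This leads to the question treated here: \emph{is the monotonic regression of a smooth function smooth apart from kinks, at least in one of these weak senses?}
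\smallskip

We show that the answer is no in each of these senses, even for polynomials, as soon as $\sigma$ has four non-zero entries. Our main result (Theorem~\ref{thm:main}) gives, for every $\beta\in(0,1)$, a non-empty open set of functions $f\in C^2(Q)$ and an open box $B$ such that
\begin{align}\label{eq:intro}
\inf_{\deg P\le n}\ r^{-d}\int_{B_r(x)}|p_\sigma(f)-P|\ \ge\ c\,r^{1+\beta}
\end{align}
for \emph{every} $x\in B$ and \emph{every} small $r$. Here $P$ ranges over the polynomials of an arbitrary fixed degree. The exponent cannot be lowered to $1$. To our knowledge, no singularity worse than a kink has previously been exhibited for smooth data in this setting. The paper is organized as follows.
\smallskip

Section~2 collects what we need about monotonic regression and constructs a planar diffeomorphism $T$ with a hyperbolic attractor. This is Plykin's attractor \cite{Pl74}, obtained in the usual way from a toral automorphism (see Section~17.2 of \cite{KaHa}). We carry out the construction because we need control of the expansion rates.
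\smallskip

In Section~3, we build a function whose regression is constant along polygonal paths with axis-parallel edges. These paths wind around a closed staircase in $\R^4$, and their return map is $T$. This is where the dimension enters: the paths in a level set form a two-parameter family, which leaves room for hyperbolic dynamics.
\smallskip

In Section~4, we compute the regression of nearby functions. It is given by an invariant graph over a perturbation of $T$, which we find by a version of the classical graph transform \cite{HiPuSh}.
\smallskip

In Section~5, we prove \eqref{eq:intro} and draw consequences for Sobolev regularity and for grid-based approximation. That invariant graphs over hyperbolic maps tend to resemble Weierstrass' function is a known phenomenon in dynamics \cite{KaMaYo}. What is new is that monotonic regression produces such graphs from smooth data.
\smallskip

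Throughout, distances in $Q$ and the balls $B_r(x)$ refer to the maximum norm, $e_i$ is the $i$th unit vector, and $\med$ is the median of three numbers. Points of $\R^3$ are written $z=(s,\tau)\in\R^2\times\R$. We put $|z|:=\max\{|s|,|\tau|\}$, with $|s|$ the Euclidean norm, and $K_a:=\{|z|\le a\}$. A map $T$ of $\R^2$ also acts on $\R^3$ by $T(s,\tau):=(Ts,\tau)$, so that $\norm{DT(z)}=\max\{1,\norm{DT(s)}\}$. For $\sigma=(1,1,1,1)$ we write $p$ for $p_\sigma$ and say isotonic for $\sigma$-monotonic.

\section{Some preliminaries}

This section provides the tools from regression theory and from dynamics on which the construction rests.

\subsection{Monotonic regression}

We use the following facts (\cite{Sc20}, Propositions~2.4 and~2.6 and Theorem~6.3). A $\sigma$-monotonic $u\in L^2(Q)$ equals $p_\sigma(f)$ if and only if
\begin{align}\label{eq:char}
\langle f-u,u\rangle=0\qquad\text{and}\qquad\langle f-u,g\rangle\le0\quad\text{for all $\sigma$-monotonic }g\in L^2(Q).
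\end{align}
The operator $p_\sigma$ is order-preserving and $\norm{\cdot}_\infty$-contractive. For continuous $f$, the regression $p_\sigma(f)$ has a continuous representative, with which we identify it.

A continuous function on an axis-parallel segment will be called \emph{pooling} if its primitive, started at the lower end, is non-negative and vanishes at the upper end.

\begin{lm}\label{lm:pool}
Suppose $u$ is bounded and isotonic and $f-u=r_1+\dots+r_N$ almost everywhere, with bounded measurable $r_k$. Suppose that for each $k$ there is a coordinate direction such that, on every line in that direction, $r_k$ either vanishes, or is pooling on a segment on which $u$ is constant and vanishes off that segment. Then $p(f)=u$.
\end{lm}

\begin{proof}
If $r$ is pooling and $g$ is bounded and non-decreasing on the segment, integration by parts gives $\int rg\le0$, with equality for constant $g$. Fubini's theorem and truncation of $g$ now yield \eqref{eq:char}.
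\end{proof}

\begin{lm}\label{lm:slice}
Suppose $\sigma_1=\dots=\sigma_4=1$ and $f\in C(Q)$ is $\sigma_j$-monotonic in $x_j$ for all $j>4$. Then $p_\sigma(f)(\cdot,x'')=p(f(\cdot,x''))$ for all $x''=(x_5,\dots,x_d)$.
\end{lm}

\begin{proof}
The right-hand side is continuous on $Q$ by contractivity and $\sigma$-monotonic by order-preservation. It minimizes the distance to $f$ on every slice, hence on $Q$.
\end{proof}

\subsection{A planar diffeomorphism and an oscillating function}

\begin{lm}\label{lm:T}
There is a constant $M\ge1$ such that, for arbitrarily large $m$, the following objects exist: the time-one map $T$ of a smooth isotopy of $\R^2$ starting at the identity and compactly supported in the open unit disc $\mathbb D$; a compact set $V\subset\mathbb D$ carrying a continuous field of closed cones $\mathcal C(s)$; closed discs $V_1\subset\inter V_0$ and $V_0\subset\mathbb D$; a unit vector $\xi_*$; and $n_0\in\N$. They satisfy:
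\begin{itemize}
\item[(i)] $T(V)\subset\inter V$, and on $V$ one has $\norm{DT},\norm{(DT)^{-1}}\le Mm$ and $\det DT\ge1/M$;
\item[(ii)] $DT(s)\xi\in\inter\mathcal C(Ts)$ and $|DT(s)\xi|\ge(m/M)|\xi|$ for $s\in V$ and $0\ne\xi\in\mathcal C(s)$;
\item[(iii)] $T^{-1}(V_0)\subset\inter V_0$, and $\norm{D(T^{-1})(s)}\le1/2$ for $s\in V_0$;
\item[(iv)] $T^{n_0}s\in\inter V$ and $D(T^{n_0})(s)\xi_*\in\inter\mathcal C(T^{n_0}s)$ for $s\in V_1$.
\end{itemize}
\end{lm}

\begin{proof}
We first work on the torus $\mathbb T:=\R^2/100\Z^2$. Let $A$ be a positive power of $\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$, with eigenvalues $m>5$ and $1/m$. As $A\equiv I$ modulo $2$, it fixes the four half-periods $50\Z^2/100\Z^2$. Around each of them we use orthonormal coordinates $|t_1|,|t_2|\le5$ along the expanding and the contracting eigendirection.

Choose a smooth even $b:\R\to[0,1]$ with support in $(-4,4)$, $b=1$ on $[-1,1]$ and $|b'|\le1/2$. Choose a smooth odd non-decreasing $\vartheta$ with $\vartheta(t)=(m-1/m)t$ near $0$ and $\vartheta=1$ on $[1/4,\infty)$. Put
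\begin{align*}
\Phi(t_1,t_2):=\big(t_1,\ t_2+b(t_1)b(t_2)\vartheta(mt_2)\big)
\end{align*}
in the four squares and $\Phi:=\mathrm{id}$ elsewhere. Since $\partial_2\Phi_2\ge1/2$, the map $\hat T:=\Phi\circ A$ is an orientation-preserving diffeomorphism. It commutes with $x\mapsto-x$, and near each half-period it is the dilation by $m$.

Let $\hat V$ be the complement of the four holes $\{|t_1|<1,|t_2|<1/2\}$. The image of $\{|t_1|\le1/m,|t_2|\le1/4\}$ under $\hat T$ contains $[-1,1]^2$, so $\hat T(\hat V)\subset\inter\hat V$. Within the squares, $A(\hat V)$ avoids the strips $|t_2|<1/(2m)$, so $\vartheta(mt_2)$ is locally constant at the points of $A(\hat V)$. On $\hat V$ we therefore have
\begin{align*}
D\hat T=\begin{pmatrix}m&0\\ m\lambda_1&\lambda_2/m\end{pmatrix},\qquad|\lambda_1|\le\tfrac12,\quad\tfrac12\le\lambda_2\le\tfrac32 .
\end{align*}
This gives the analogs of (i) and (ii) for the cones $|\xi_2|\le|\xi_1|$. Moreover, $\hat T(t_1,0)=(mt_1,0)$ for $|t_1|\le5/m$. Hence $\hat T^n$ maps $(2m^{-n},0)$ to $(2,0)\in\inter\hat V$ and preserves the $t_1$-direction there.

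The Weierstrass function $\wp$ identifies $\mathbb T/\pm$ with the Riemann sphere, and near a half-period $(t_1+it_2)^2$ is a smooth coordinate on the sphere. So $\hat T$ descends to a smooth diffeomorphism fixing $\infty$, and thus to an orientation-preserving diffeomorphism $T$ of the plane. The set $\hat V$ does not depend on $m$, and $|\wp'|$ is bounded above and away from zero on it. So (i) and (ii) hold for $V:=\wp(\hat V)$, with $M$ independent of $m$. At the image of a non-zero half-period, $T$ has a fixed point with derivative $m^2I$. A small disc $V_0$ around it satisfies (iii). For large $n_0$, a small disc $V_1$ around the image of $(2m^{-n_0},0)$ satisfies (iv).

Finally, every orientation-preserving diffeomorphism of $\R^2$ is smoothly isotopic to the identity (\cite{Mi}, \S6). We cut off the generating vector field far away, so that $T$ is unchanged on a large disc containing $V$, $V_0$ and the first $n_0$ images of $V_1$. Conjugation by a dilation then moves the support into $\mathbb D$ without changing $M$.
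\end{proof}

For a sequence $(y^j)_{j=0}^5$ we write $\Delta y^j:=y^{j+1}-2y^j+y^{j-1}$, where $1\le j\le4$.

\begin{lm}\label{lm:omega}
Let $\omega(s):=\cos s_1+2\cos s_2$. There is $c_0\in(0,1]$ such that $\max_j|\Delta\,\omega(s+j\xi)|\ge c_0$ for all $s\in\R^2$ and all unit vectors $\xi$.
\end{lm}

\begin{proof}
By periodicity and compactness it suffices to show that the maximum is never zero. The second difference is $-d_1(j)-d_2(j)$ with $d_i(j):=i\,(2-2\cos\xi_i)\cos(s_i+j\xi_i)$, $i=1,2$, and
\begin{align*}
d_i(j+1)+d_i(j-1)=2\cos\xi_i\cdot d_i(j).
\end{align*}
So $d_1+d_2$ obeys a linear recurrence of order four, and four consecutive zeros force $d_1=-d_2$ on $\Z$. If $\cos\xi_1\ne\cos\xi_2$, both sequences then vanish, which is impossible for $|\xi|=1$. If $\cos\xi_1=\cos\xi_2$, the mean square of $d_2$ is four times the non-zero mean square of $d_1$, again a contradiction.
\end{proof}

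We fix $c_1:=c_0/36$ for the rest of the paper.

\section{Special case of a closed staircase}

In this section, we fix $m$ and $T$ as in Lemma~\ref{lm:T} and construct a function $f_0$ on a cube in $\R^4$ whose regression $u_0$ is explicit. We then linearize the conditions that determine the regression.

\subsection{The staircase}

Let $(i_k)_{k\in\Z}$ be periodic with period $L=4l+5$, where $l\ge1$ and $i_1\dots i_L$ is the word $12\,(1234)^l\,343$. Consecutive letters differ, and any seven consecutive letters include all four. Put $N:=2L$ and
\begin{align*}
q_0:=0,\qquad q_k:=q_{k-1}+(-1)^{k-1}\,1000\,e_{i_k},\qquad\Gamma_k:=[q_{k-1},q_k].
\end{align*}
Since $L$ is odd, $q_{k+L}=q_L-q_k$. So the edges $\Gamma_k$ form a closed polygon $\Gamma$ with $N$ edges. The even vertices have coordinate sum $0$ and are the lower ends of their edges. The odd vertices have coordinate sum $1000$ and are the upper ends. Let $U_k$ and $C_k$ be the closed $100$-neighborhoods of $\Gamma_k$ and $q_k$, let $U:=\bigcup_kU_k$, and let $U'$ be the open $30$-neighborhood of $\Gamma$.

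\begin{lm}\label{lm:boxes}
One has $U_k\cap U_{k+1}=C_k$, and boxes $U_k$ whose indices are neither equal nor consecutive modulo $N$ are disjoint. Any two points $x\le y$ of $U$ lie in a common $U_k$.
\end{lm}

\begin{proof}
We first check that non-consecutive vertices have $\ell^1$-distance at least $2000$. Within $q_0,\dots,q_L$, and within $q_L,\dots,q_{2L}$, this holds because every coordinate is monotonic. At $q_1,\dots,q_L$ the functional $(x_1-x_2-x_3+x_4)/1000$ takes the values $1,2,(3,4,3,2)^l,1,0,-1$. So for $0<j,k<L$ its values at $q_k$ and at $q_{L+j}=q_L-q_j$ differ by at least $2$, unless $j=k=L-1$. In that case the two vertices are neighbors of $q_L$ and $q_0$, and their distance is at least $1000(L-2)$.

As all vertices lie in $1000\Z^4$, the assertions on intersections follow. Now let $x\le y$ in $U$ and write $\mathbf 1:=(1,1,1,1)$. There are an even vertex $q$ and an odd vertex $q'$ with
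\begin{align*}
q-100\cdot\mathbf 1\le x\le y\le q'+100\cdot\mathbf 1 .
\end{align*}
Then $q\le q'$, so their $\ell^1$-distance is $1000$ and $[q,q']$ is an edge $\Gamma_k$. The displayed inequalities say that $x,y\in U_k$.
\end{proof}

Put $\bar\phi_k(x):=\frac13\sum_{j\ne i_k}(x-q_k)_j$. We call an $N$-periodic family of continuous functions $\varphi_k:\R^4\to\R$ \emph{admissible} if $\varphi_k$ is independent of $x_{i_k}$, strictly increasing in the other variables, and $|\varphi_k-\bar\phi_k|\le2$.

\begin{lm}\label{lm:med}
Suppose $(\varphi_k)$ is admissible. Then
\begin{align*}
u:=\med(\varphi_{k-1},\varphi_k,\varphi_{k+1})\quad\text{on }U_k
\end{align*}
defines a continuous isotonic function on $U$. Every line parallel to $\Gamma_k$ at distance at most $50$ meets $\{x\in U_k:u(x)=\varphi_k(x)\}$ in a segment. Its ends lie in $C_{k-1}$ and $C_k$ and are the unique points of the line with $\varphi_{k-1}=\varphi_k$ and $\varphi_{k+1}=\varphi_k$, respectively. These segments cover $U'$, and distinct ones meet only at their ends.
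\end{lm}

\begin{proof}
On $C_k$ we have $|\varphi_k|,|\varphi_{k+1}|\le102$, while $\varphi_{k-1}$ and $\varphi_{k+2}$ are within $102$ of $(-1)^{k+1}1000/3$. So on $C_k$ both definitions of $u$ give $\min\{\varphi_k,\varphi_{k+1}\}$ for even $k$ and $\max\{\varphi_k,\varphi_{k+1}\}$ for odd $k$. A median of isotonic functions is isotonic, so $u$ is isotonic by Lemma~\ref{lm:boxes}.

Along the given line, $\varphi_k$ is constant and $\varphi_{k\pm1}$ increase strictly. Also, $\varphi_{k+1}-\varphi_k$ is within $4$ of $((x-q_k)_{i_k}-(x-q_k)_{i_{k+1}})/3$, and similarly at $q_{k-1}$. This yields the description of the segment. If a point within $30$ of $\Gamma_k$ is not on the segment of its line, then it is within $42$ of an end of $\Gamma_k$. There $u$ equals the neighboring function, so the point lies on a segment of the neighboring type. Finally, at a common point of segments of types $k$ and $k+1$ one has $\varphi_k=\varphi_{k+1}$, so it is an end of both.
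\end{proof}

We now choose an admissible family that encodes $T$. Take three unit vectors in $\R^2$ with sum zero. Place them and a blank on the four coordinate directions, with the blank on $i_0$. When passing from $k$ to $k+1$, exchange the entries at $i_k$ and $i_{k+1}$. This assigns a vector $n_{k,j}$ to each $j\ne i_k$. The first $L$ exchanges compose to an odd permutation fixing $i_0$, that is, to a transposition. Hence $n_{k,j}$ is $N$-periodic in $k$.

By subdividing the isotopy, we write $T$ as a composition of $N_1$ diffeomorphisms supported in $\mathbb D$ whose derivatives are within a small absolute constant of the identity. For $N>N_1+6$ we take these as the last factors in
\begin{align*}
T=T_{N-1}\circ\dots\circ T_0,\qquad T_k=\mathrm{id}\quad(0\le k<N-N_1),
\end{align*}
and we extend $(T_k)$ periodically. For $j\ne i_k$, let $k'\ge k-6$ be the last index before $k$ with $i_{k'}=j$, and set
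\begin{align*}
Y_{k,j}(s):=\big\langle n_{k,j},(T_{k-1}\circ\dots\circ T_{k'})^{-1}s\big\rangle,\qquad
\Xi_k(s,\tau):=\big((q_k)_j+Y_{k,j}(s)+\tau\big)_{j\ne i_k}.
\end{align*}
The map $\Xi_k$ is a small Lipschitz perturbation of an affine isomorphism, hence a diffeomorphism of $\R^3$. Let $\ell_k(z)$ be the line in direction $e_{i_k}$ whose other coordinates are $\Xi_k(z)$. For $x\in\ell_k(s,\tau)$ put $Z_k(x):=(s,\tau)$ and $\phi_k(x):=\tau$. If the absolute constant above is small enough, then
\begin{align}\label{eq:slope}
\partial_j\phi_k\in[1/4,1/2]\qquad(j\ne i_k).
\end{align}
We have $|Y_{k,j}(s)|\le\max\{1,|s|\}$, and $\sum_jY_{k,j}(s)=0$ for $|s|\ge1$. Thus $|\phi_k-\bar\phi_k|\le1$, and $(\phi_k)$ is admissible. Let $u_0$ and $I_k(z)\subset\ell_k(z)$ be the function and the segments given by Lemma~\ref{lm:med}.

By construction, $Y_{k+1,j}\circ T_k=Y_{k,j}$ for $j\ne i_k,i_{k+1}$. So $\ell_k(z)$ and $\ell_{k+1}(T_kz)$ meet in a point $X_k(z)$, which is the common end of $I_k(z)$ and $I_{k+1}(T_kz)$. Following the segments once around $\Gamma$ therefore leads from $I_0(z)$ to $I_0(Tz)$.

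Since $T_k$ is supported in $\mathbb D$, the formula $R(x):=\max\{1,|z|\}$ for $x\in I_k(z)$ defines a continuous function on $U'$. For $1\le a\le5$, the set
\begin{align*}
\Omega_a:=\{R\le a\}=\bigcup_k\bigcup_{z\in K_a}I_k(z)
\end{align*}
is compact and lies within $2a$ of $\Gamma$, and $\{R<a\}$ is open.

Choose $H$ so large that $|x|_\infty,|u_0(x)|<H/2$ on $U$, and let $Q:=[-H,H]^4$. With $\mathfrak m(x):=\max_jx_j$, put $u_0:=\pm H$ on $\{\pm\mathfrak m\ge H/2\}$. The extended function is still isotonic. By Nachbin's theorem \cite{Na}, a continuous isotonic function on a closed subset of a compact ordered space has a continuous isotonic extension to the whole space. We so extend $u_0$ to $Q$, and by isotonicity $|u_0|\le H$.

\subsection{The data and the linearized problem}

Let $(\pi_k)$ be an $N$-periodic family of smooth positive functions on $\R^3$, to be chosen below. To the vertex $q_k$ we attach the function
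\begin{align*}
g_k:=\tfrac12(\phi_k+\phi_{k+1})+(-1)^k\,\pi_k\circ Z_k .
\end{align*}
On $U_k$, let $\theta$ be the coordinate $x_{i_k}$ measured from the lower end of $\Gamma_k$, and let $g_{\rm lo},g_{\rm hi}$ be the functions attached to the lower and the upper end. Fix smooth $\chi,\rho\ge0$ with $\chi=1$ on $(-\infty,200]$, $\chi=0$ on $[300,\infty)$, $\operatorname{supp}\rho\subset(300,400)$ and $\int\rho=1$. On $U'\cap U_k$ define
\begin{gather*}
r_{\rm lo}:=\chi(\theta)(g_{\rm lo}-\phi_k),\qquad r_{\rm hi}:=\chi(1000-\theta)(g_{\rm hi}-\phi_k),\\
\hat f:=\phi_k+r_{\rm lo}+r_{\rm hi}-\rho(\theta)\int_{I_k(Z_k)}r_{\rm hi}-\rho(1000-\theta)\int_{I_k(Z_k)}r_{\rm lo}.
\end{gather*}
Near $C_k$ this equals $g_k$, so $\hat f$ is well defined and smooth on $U'$. On $I_k(z)$ with $z\in K_5$, the function $\hat f-u_0$ has integral zero. It is non-negative for $\theta\le500$, non-positive for $\theta\ge500$, and non-zero at both ends, its value at $X_k(z)$ being $(-1)^k\pi_k(z)$. So it is pooling, and its primitive is strictly positive between the ends.

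With a continuous $\chi_0\ge0$ that equals $1$ on $[1,4]$ and $0$ on $[5,\infty)$, we put
\begin{align*}
f_0:=u_0+\chi_0(R)(\hat f-u_0)\ \text{ on }\Omega_5,\qquad f_0:=u_0\ \text{ elsewhere}.
\end{align*}
Then $f_0$ is continuous on $Q$ and smooth on $\{R<4\}$, and $p(f_0)=u_0$ by Lemma~\ref{lm:pool}.
\smallskip

For perturbed data, the paths along which the regression is constant will move. A \emph{chain} is a finite sequence of pairs $(z_k,v_k)\in\R^3\times\R$, with $z_k=(s_k,\tau_k)$, such that consecutive lines $\ell_k(z_k)$ meet and $\tau_k+v_k$ does not depend on $k$. The meeting points on $\ell_k(z_k)$ are given by
\begin{align}\label{eq:meet}
\phi_{k\pm1}=\tau_k+v_k-v_{k\pm1}.
\end{align}
By \eqref{eq:slope}, a chain is thus a smooth function of $z_0$ and the numbers $v_k$. If all $v_k$ are equal, then $z_{k+1}=T_kz_k$. Given $\eta\in C^2(Q)$, we denote by $E_k$ the integral of $f_0+\eta-\tau_k-v_k$ over the part of $\ell_k(z_k)$ between its two meeting points.

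\begin{prop}\label{prop:chain}
One can choose $N$, the functions $\pi_k$, and a smooth function $\nu>0$ on $K_3$ such that the following holds whenever $\norm{\eta}_{C^2}$ is small.
\begin{itemize}
\item[(i)] For $\zeta=(z,y,v^-,v^+)$ with $z\in K_3$ and small $y,v^\pm\in\R$, there is exactly one chain $(z_k,v_k)_{|k|\le N}$ with small $v_k$ and
\begin{align*}
z_0=z,\qquad v_{\pm N}=v^\pm,\qquad E_0+\nu(z)y=0,\qquad E_k=0\quad(0<|k|<N).
\end{align*}
As a function of $\zeta$, it is bounded in $C^2$ and differs in $C^1$ by $O(\norm{\eta}_{C^2})$ from the chain for $\eta=0$. We write $G(\zeta):=v_0$ and $S^\pm(\zeta):=z_{\pm N}$.
\item[(ii)] A chain $(z_k,v_k)_{0\le k\le N}$ with $z_0\in K_3$, small $v_k$ and $E_k=0$ for $0<k<N$ is determined by $(z_0,v_0,v_N)$, with uniformly Lipschitz dependence.
\item[(iii)] For $\eta=0$ and $\zeta=(z,0,0,0)$ one has $G=0$, $S^\pm=T^{\pm1}z$ and $\partial_yG=1$. The derivatives $\gamma^\pm(z):=\partial_{v^\pm}G$ at this point are positive, and
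\begin{align}\label{eq:gamma}
\gamma^\pm(z)\norm{D(T^{\pm1})(z)}\le c_1\quad(z\in K_3),\qquad\gamma^+(z)\ge\frac{c_1}{6M^2m}\quad\text{if also }s\in V.
\end{align}
\end{itemize}
\end{prop}

\begin{proof}
The proof has three steps. In the first step, we linearize. Let $\eta=0$. If all $v_k$ vanish, then all $E_k$ vanish, whatever $z$ is. So the variation of $z_k$ does not contribute to the linearization of $E_k$. By \eqref{eq:meet}, the end $X_k(z_k)$ moves upwards by $(v_k-v_{k+1})/\partial_{i_k}\phi_{k+1}$ to first order. The integrand there is $\pi_k(z_k)$ at a lower end and $-\pi_k(z_k)$ at an upper end. Hence the linearization of $-E_k$ is
\begin{align}\label{eq:lin}
|I_k(z_k)|\,v_k+\alpha_k^+(v_k-v_{k+1})+\alpha_k^-(v_k-v_{k-1}),
\end{align}
where $|I_k(z_k)|\in[988,1012]$ is the length and
\begin{align*}
\alpha_k^+=\frac{\pi_k(z_k)}{\partial_{i_k}\phi_{k+1}(X_k(z_k))},\qquad\alpha_{k+1}^-=\frac{\pi_k(z_k)}{\partial_{i_{k+1}}\phi_k(X_k(z_k))}.
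\end{align*}
This tridiagonal system is strictly diagonally dominant. Moreover, $\eta$ changes the equations by $O(\norm{\eta}_{C^2})$ in $C^2$. So the implicit function theorem gives (i) and (ii) for any choice of $N$, $\pi_k$, $\nu$. By the discrete maximum principle, $\partial_yG$ and $\gamma^\pm$ are positive. Once $N$ and $\pi_k$ are chosen, we can therefore normalize $\nu$ so that $\partial_yG=1$. It remains to achieve \eqref{eq:gamma}.
\smallskip

In the second step, we symmetrize \eqref{eq:lin}. Let $J_k(z)$ be the absolute Jacobian determinant of $z\mapsto\Xi_k(z_k)$, where $z_0=z$ and $z_{k+1}=T_kz_k$. By Cramer's rule, $J_k\,\partial_{i_{k+1}}\phi_k$ and $J_{k+1}\,\partial_{i_k}\phi_{k+1}$ at $X_k(z_k)$ both equal the absolute Jacobian determinant, with respect to $s$, of the two coordinates shared by the lines $\ell_k(z_k)$ and $\ell_{k+1}(z_{k+1})$. Thus $\kappa_k:=J_k\alpha_k^+=J_{k+1}\alpha_{k+1}^-$. With $\mu_k:=J_k|I_k(z_k)|$, the linearized equations for $y=0$ become
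\begin{align}\label{eq:sym}
\mu_kv_k+\kappa_k(v_k-v_{k+1})-\kappa_{k-1}(v_{k-1}-v_k)=0\qquad(|k|<N).
\end{align}
By periodicity and the chain rule, $\kappa_{-1}(z)=(\kappa_{N-1}/\det DT)(T^{-1}z)$.
\smallskip

In the third step, we choose the parameters. For $6\le k\le N-N_1$, the function $J_k$ equals an absolute constant $\bar J$. The remaining $J_k$ with $0\le k<N$ are bounded in size and number independently of $N$. So we can fix $N$ such that on $K_3$
\begin{align*}
\mu:=\sum_{k=0}^{N-1}\mu_k\in[0.9\bar\mu,1.1\bar\mu],\qquad\bar\mu:=1000N\bar J .
\end{align*}
Let $\Theta:=\max\{\norm{DT},\norm{(DT)^{-1}}/\det DT\}$ on $\R^3$, so that $\Theta\le M^2m$ for $s\in V$. Pick a smooth $\gamma$ with $c_1/4\le\gamma\Theta\le c_1/2$, and choose $\pi_{N-1}$ so that $\kappa_{N-1}=\bar\mu\gamma$. Then $\kappa_+:=\kappa_{N-1}$ and $\kappa_-:=\kappa_{-1}$ satisfy $\kappa_\pm\norm{D(T^{\pm1})}\le c_1\bar\mu/2$.

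Let $\pi_0=\dots=\pi_{N-2}$ be a constant $\pi_*$, and consider \eqref{eq:sym} with $|v^\pm|\le1$ as $\pi_*\to\infty$. The maximum principle gives $|v_k|\le1$. So the flux $\kappa_k(v_k-v_{k+1})$ stays bounded for $k=-1$, and then by \eqref{eq:sym} for all $k$. Hence $v_k-v_{k+1}\to0$ for $k\ne-1,N-1$. Summing \eqref{eq:sym} over $0\le k<N$, we find
\begin{align*}
\gamma^\pm\longrightarrow\frac{\kappa_\pm}{\mu+\kappa_++\kappa_-}\qquad\text{uniformly on }K_3 .
\end{align*}
These limits are at most $c_1/(1.8\norm{D(T^{\pm1})})$, and the limit of $\gamma^+$ is at least $\gamma/(1.1+c_1)\ge c_1/(5\Theta)$. A large $\pi_*$ thus yields \eqref{eq:gamma}.
\end{proof}

\section{Monotonic regression of nearby functions}

In this section, we add a small, rapidly oscillating term to $f_0$ and determine the regression of all functions close to the sum. From now on $\eps>0$ is sufficiently small. Constants implied by $O(\cdot)$ may depend on $m$, on the objects of Section~3 and on fixed cut-off functions, but on nothing else. In particular, they do not depend on $\eps$.

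Let $\chi_1:\R^3\to[0,1]$ be smooth, equal to $1$ on $K_1$ and supported in $\inter K_2$. Put
\begin{align*}
\psi(z):=\eps^3\chi_1(z)\,\omega(s/\eps^2),\qquad f_1:=f_0+(\nu\psi)(Z_0)\,\rho(\theta)\ \text{ on }U_0,
\end{align*}
and $f_1:=f_0$ elsewhere. Then $|\psi|\le3\eps^3$, $\Lip\psi\le3\eps$, and $\norm{D^2\psi}\le2/\eps$ on $K_1$. Replacing $f_0$ by $f_1$ adds $\nu(z_0)\psi(z_0)$ to $E_0$ and does not affect $E_k$ for $0<|k|<N$. We will look at the regression on the open set
\begin{align*}
\Omega_*:=\{x\in U_0:\ Z_0(x)\in\inter K_*,\ 400<\theta<600\},\qquad K_*:=V_1\times[-\tfrac12,\tfrac12].
\end{align*}

\begin{lm}\label{lm:graph}
Suppose $\norm{\eta}_{C^2}=O(\eps^4)$ and $\eta$ equals a constant $\delta$ outside $\Omega_2$. Then there are $v\in C^1(\R^3)$ and a homeomorphism $F$ of $\R^3$ such that:
\begin{itemize}
\item[(i)] $|v|\le4\eps^3$, $\Lip v\le4\eps$ and $\Lip(v-\psi)\le9c_1\eps$;
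\item[(ii)] $F^{\pm1}-T^{\pm1}$ has size $O(\eps^3)$ and Lipschitz constant $O(\eps)$, and $\tau+v$ is $F$-invariant;
\item[(iii)] $v=G\circ\zeta$ and $F^{\pm1}=S^\pm\circ\zeta$ on $K_3$, where $\zeta(z):=(z,\psi(z),v(F^{-1}z),v(Fz))$;
\item[(iv)] $p(f_1+\eta)=\phi_0+v\circ Z_0$ on $\Omega_*$.
\end{itemize}
\end{lm}

\begin{proof}
There are four steps. In the first step, we obtain $v$ as a fixed point. Let $\mathcal V$ be the set of functions with $|v|\le4\eps^3$, $\Lip v\le4\eps$ and $v=\delta$ outside $K_2$. For $v\in\mathcal V$ and $z\in K_3$, the equations
\begin{align}\label{eq:implicit}
v^\pm=v(z^\pm),\qquad z^\pm=S^\pm(\zeta),\qquad\zeta=(z,\psi(z),v^-,v^+)
\end{align}
form a fixed-point problem for $(v^-,v^+)$ with contraction constant $O(\eps)$. Its solution is $O(\eps)$-Lipschitz in $z$. Define $(\mathcal Av)(z):=G(\zeta)$. For $z\notin K_2$, the constant chain $(z_k,v_k)=(z,\delta)$ solves all the equations. So $\mathcal Av=\delta$ on $K_3\setminus K_2$, and we extend $\mathcal Av$ and the chains to $\R^3$ accordingly.

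The first derivatives of $G$ and $S^\pm$ at $\zeta$ differ by $O(\eps^3)$ from their values for $\eta=0$ at $(z,0,0,0)$. Hence $z^\pm-T^{\pm1}z$ has size $O(\eps^3)$ and Lipschitz constant $O(\eps)$. It follows that $\norm{Dv^\pm}\le4\eps(\norm{D(T^{\pm1})}+O(\eps))$ almost everywhere. By \eqref{eq:gamma},
\begin{align*}
\Lip(\mathcal Av-\psi)\le8c_1\eps+O(\eps^2),\qquad|\mathcal Av|\le(3+8c_1)\eps^3+O(\eps^4).
\end{align*}
So $\mathcal A$ maps $\mathcal V$ into itself. If $\hat v$ is a second function with the same bounds on size and Lipschitz constant, then $|v^\pm-\hat v^\pm|\le|v-\hat v|(z^\pm)+O(\eps)\max_\pm|v^\pm-\hat v^\pm|$, where $z^\pm$ belongs to $v$. As $\gamma^\pm\le c_1$, this gives
\begin{align}\label{eq:contr}
|\mathcal Av-\mathcal A\hat v|(z)\le\tfrac12\max_\pm|v-\hat v|(z^\pm).
\end{align}
Thus $\mathcal A$ has a fixed point in $\mathcal V$, and it satisfies (i).
\smallskip

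In the second step, we show that the fixed point is $C^1$. The iterates of the constant $\delta$ under $\mathcal A$ are $C^2$. Differentiating \eqref{eq:implicit} expresses $D(\mathcal Av)(z)$ as a Lipschitz function of $\zeta(z)$, $Dv(z^-)$ and $Dv(z^+)$. Its Lipschitz constant in $Dv(z^\pm)$ is at most $\gamma^\pm\norm{D(T^{\pm1})}+O(\eps)\le2c_1$. Choose $\alpha>0$ so small that $(\Lip z^\pm)^\alpha\le2$ for all $v\in\mathcal V$. The H\"older seminorms then obey
\begin{align*}
[D(\mathcal Av)]_\alpha\le C_\eps+8c_1[Dv]_\alpha .
\end{align*}
Since $8c_1<1$, the iterates are bounded in $C^{1,\alpha}$, and their limit belongs to $C^{1,\alpha}$.
\smallskip

In the third step, we show that the chains belonging to the fixed point $v$ fit together. For $0\le k\le N$, the map $z\mapsto z_k$ is an $O(\eps)$-Lipschitz perturbation of $T_{k-1}\circ\dots\circ T_0$ and is the identity outside $K_2$. So it is a bi-Lipschitz homeomorphism. Put $Fz:=z_N$ and define $W_k$ by $W_k(z_k):=v_k$. Then $W_k=O(\eps^3)$, $\Lip W_k=O(\eps)$, and $W_k=\delta$ outside $K_2$. As $W_0=W_N=v$, we can extend $(W_k)$ periodically.

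Compare the backward half of the chain at $z$, with indices shifted by $N$, to the forward half of the chain at $z^-$. Both start at $(z^-,v(z^-))$ and end on the graph of $v$. By Proposition~\ref{prop:chain}(ii), the difference of their final values $v_N$ is at most $O(\eps)$ times itself. So the two halves coincide. Hence $z^-=F^{-1}z$, and $v_k=W_k(z_k)$ for all $|k|\le N$. This proves (ii) and (iii).
\smallskip

In the fourth step, we prove (iv). By \eqref{eq:slope}, the family $\tilde\phi_k:=\phi_k+W_k\circ Z_k$ is admissible. Let $\tilde u$ and $\tilde I_k(z)$ be the corresponding function and segments. At the meeting points of our chains we have $\tilde\phi_k=\tilde\phi_{k+1}$, so these points are the ends of the segments. The equations for the $E_k$ therefore say that
\begin{align}\label{eq:balance}
\int_{\tilde I_k(z)}(f_1+\eta-\tilde u)=0\qquad(z\in K_2,\ k\in\Z).
\end{align}
For $|z|>2$ we have $\tilde I_k(z)=I_k(z)$, and $\tilde u=u_0+\delta$ on this segment. So we may redefine $\tilde u:=u_0+\delta$ on $Q\setminus\Omega_2$ without changing it on $\Omega_5$. The resulting function is isotonic on each of the relatively open sets $\{R<5\}$ and $Q\setminus\Omega_2$. It is therefore non-decreasing along all coordinate lines, and hence isotonic on $Q$.

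The residual $f_1+\eta-\tilde u$ vanishes outside the segments $\tilde I_k(z)$ with $z\in K_5$, and these overlap only in a null set. For $|z|>2$ it equals $f_0-u_0$, so it is pooling. For $z\in K_2$, the segment and the residual are $O(\eps^3)$-close to $I_k(z)$ and $\hat f-\phi_k$. So, uniformly in $z$, the residual is positive near the lower end and negative near the upper end, and its primitive is positive in between. By \eqref{eq:balance} it is pooling. Lemma~\ref{lm:pool} gives $p(f_1+\eta)=\tilde u$, and (iv) follows.
\end{proof}

The functions $f_1+\eta$ need not be smooth outside $\{R<4\}$. The next proposition removes this defect by showing that small changes of the data away from $\Omega_1$ have no effect on the regression in $\Omega_*$. Let
\begin{align*}
\mathcal F:=\big\{f\in C^2(Q):\ \norm{f-f_1}_\infty<\eps^4,\ \norm{f-f_1}_{C^2(\Omega_2)}<\eps^4\big\}.
\end{align*}
This set is open in $C^2(Q)$. It contains all sufficiently fine mollifications of $f_1$, where $f_1$ is extended to $\R^4$ by composing with the projection onto $Q$.

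\begin{prop}\label{prop:rep}
In the situation of Lemma~\ref{lm:graph}, every orbit $(F^nz)_{n\in\Z}$ with $z\in K_*$ stays in $K_1$. Its $s$-component lies in $V_0$ for $n\le0$ and in $V$ for $n\ge n_0$. Moreover, for every $f\in\mathcal F$ there is an $\eta$ as in that lemma such that $p(f)=\phi_0+v\circ Z_0$ on $\Omega_*$.
\end{prop}

\begin{proof}
The claims on the $s$-component follow from Lemma~\ref{lm:T}(i), (iii), (iv), because $F^{\pm1}$ is uniformly close to $T^{\pm1}$. The $\tau$-component changes by at most $8\eps^3$ along an orbit, because $\tau+v$ is invariant.

Fix a smooth $\chi_2$ with values in $[0,1]$ that equals $1$ near $\Omega_1$ and has compact support in $\{R<2\}$. For $f\in\mathcal F$ put
\begin{align*}
\eta:=\chi_2(f-f_1)-(1-\chi_2)\eps^4,\qquad\hat\eta:=\chi_2(f-f_1)+(1-\chi_2)\eps^4 .
\end{align*}
Lemma~\ref{lm:graph} applies to both and yields $(v,F)$ and $(\hat v,\hat F)$. Since $f_1+\eta\le f\le f_1+\hat\eta$, we have
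\begin{align*}
\phi_0+v\circ Z_0\le p(f)\le\phi_0+\hat v\circ Z_0\qquad\text{on }\Omega_* .
\end{align*}
For $z\in K_1$, all the chains involved run within $O(\eps^3)$ of $\Omega_1$, where $\eta=\hat\eta$. So the two problems have the same $G$ and $S^\pm$ there, and \eqref{eq:contr} gives $|v-\hat v|(z)\le\frac12\max_\pm|v-\hat v|(F^{\pm1}z)$. Taking the supremum over an $F$-orbit contained in $K_1$, we conclude that $v=\hat v$ on $K_*$.
\end{proof}

\section{Roughness of monotonic regression functions}

In this section, we prove the main result. The mechanism is as follows. To first approximation, $v=\psi+\gamma^+\,v\circ T+\gamma^-\,v\circ T^{-1}$. On $V$, the coefficient $\gamma^+$ is of order $1/m$, while $T$ stretches by a factor of order $m$. So the oscillation of $\psi$ reappears in $v$ at all scales $m^{-n}$, and from one scale to the next its slope loses only a factor that is independent of $m$. The following lemma makes this rigorous.

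\begin{lm}\label{lm:rough}
Suppose $\beta\in(0,1)$. If $m$ is large enough, and then $\eps$ is small enough, there are $c,r_0>0$ with the following property. Let $v$ be as in Lemma~\ref{lm:graph}, let $0<r\le r_0$, and let the segment $z+[0,5r](\xi_*,0)$ lie in $K_*$. Then there is $h\in(0,r]$ with
\begin{align*}
\max_j\big|\Delta\,v\big(z+jh(\xi_*,0)\big)\big|\ge c\,r^{1+\beta}.
\end{align*}
\end{lm}

\begin{proof}
For $0<h\le r\le\eps$, $0\le j\le5$ and $n\in\Z$, put
\begin{gather*}
z_n^j=(s_n^j,\tau_n^j):=F^n\big(z+jh(\xi_*,0)\big),\qquad v_n^j:=v(z_n^j),\qquad\xi_n^j:=s_n^{j+1}-s_n^j\quad(j\le4),\\
d_n:=\max_j|z_n^{j+1}-z_n^j|,\qquad a_n:=\max_j|\Delta v_n^j|,\qquad b_n:=\max_j|\Delta z_n^j|,
\end{gather*}
and $\mathcal E_n:=a_n+a_{n-1}+\eps b_n$. Proposition~\ref{prop:rep} applies to these six orbits. We have $b_0=0$, and we will bound $a_0$ from below in five steps.
\smallskip

In the first step, we control the first differences and choose $h$. The invariance of $\tau+v$ gives $|\tau_n^{j+1}-\tau_n^j|\le4\eps|z_n^{j+1}-z_n^j|+4\eps h$, and hence
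\begin{align}\label{eq:tau}
|z_n^{j+1}-z_n^j|\le\max\{|\xi_n^j|,5\eps h\}.
\end{align}
For $n\le0$, Lemma~\ref{lm:T}(iii) yields $|\xi_{n-1}^j|\le\frac12|\xi_n^j|+O(\eps)d_n$. By induction, $d_n\le h$ for all $n\le0$.

For $0\le n\le n_0$ we have $\xi_n^j=h\,D(T^n)(s_0^j)\xi_*+O(\eps h)$, so $d_n=O(h)$. By Lemma~\ref{lm:T}(iv), $\xi_{n_0}^j\in\mathcal C(s_{n_0}^j)$, and $|\xi_{n_0}^j|\ge h/C$ with a constant $C=O(1)$. For $n\ge n_0$, as long as $d_n\le\eps^2$, we obtain inductively from \eqref{eq:tau} that
\begin{align*}
\xi_{n+1}^j=DT(s_n^j)\xi_n^j+O(\eps)|\xi_n^j|,\qquad s_{n+1}^j=Ts_n^j+O(\eps^3).
\end{align*}
By Lemma~\ref{lm:T}(ii) and compactness, the vectors stay in the cones and grow in each step by a factor of at least $m_1:=m/(2M)>1$. In this range, $d_n=\max_j|\xi_n^j|$.

Let $n_*$ be the least integer with $m_1^{n_*-n_0}r\ge C\eps^2$. For small $r$ we have $n_*>n_0$. The quantity $\max_{n_0\le n\le n_*}d_n$ is continuous in $h$ and tends to zero with $h$. By the growth just shown, it is at least $\eps^2$ at $h=r$. We fix an $h\le r$ for which it equals $\eps^2$. Then
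\begin{align}\label{eq:d}
d_{n_*}=\eps^2,\qquad d_n\le m_1^{n-n_*}\eps^2\qquad(n_0\le n\le n_*).
\end{align}

In the second step, we derive recursions for the second differences. Taylor's formula gives $|\Delta\psi(z_n^j)|\le3\eps b_n+2d_n^2/\eps$. We also apply Taylor's formula to $G$ and $S^\pm$ in Lemma~\ref{lm:graph}(iii), using that $\zeta$ is $O(1)$-Lipschitz and that the first derivatives are within $O(\eps^3)$ of their unperturbed values. For all $n\in\Z$ we get
\begin{gather}
|\Delta v_n^j-\gamma^+\Delta v_{n+1}^j-\gamma^-\Delta v_{n-1}^j|\le4\eps b_n+\eps(a_{n-1}+a_{n+1})+3d_n^2/\eps,\label{eq:rec1}\\
|\Delta z_{n\pm1}^j-D(T^{\pm1})\Delta z_n^j|=O(\eps b_n+a_{n-1}+a_{n+1}+d_n^2/\eps),\label{eq:rec2}
\end{gather}
with coefficients evaluated at $z_n^j$. For $n\ge n_0$, these inequalities together with \eqref{eq:gamma} and Lemma~\ref{lm:T}(i) give
\begin{align*}
\Big(\frac{c_1}{6M^2m}-\eps\Big)a_{n+1}&\le4(\mathcal E_n+d_n^2/\eps),\\
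\eps b_{n+1}&\le Mm\,\eps b_n+O(\eps)(\mathcal E_n+a_{n+1}+d_n^2/\eps).
\end{align*}
So there is a constant $M_1$, \emph{independent of $m$}, such that for small $\eps$
\begin{align}\label{eq:forward}
\mathcal E_{n+1}\le m_2(\mathcal E_n+d_n^2/\eps)\qquad(n\ge n_0),\qquad m_2:=M_1m .
\end{align}
Since $\gamma^+$ has a positive minimum on $K_3$, the same inequality holds for $0\le n<n_0$ with $O(1)$ in place of $m_2$. Hence
\begin{align}\label{eq:start}
\mathcal E_1+\mathcal E_{n_0}=O(\mathcal E_0+h^2/\eps).
\end{align}
Our requirement on $m$ is that $m_2\le m_1^{1+\beta}$ and $m_2/m_1^2\le c_0/960$. Iterating \eqref{eq:forward} and using \eqref{eq:d}, we then find
\begin{align}\label{eq:upper}
\mathcal E_{n_*}\le m_2^{n_*-n_0}\mathcal E_{n_0}+\eps^3\sum_{i\ge1}(m_2/m_1^2)^i\le m_2^{n_*-n_0}\mathcal E_{n_0}+c_0\eps^3/480 .
\end{align}

In the third step, we bound $\mathcal E_{n_*}$ from below. Two consecutive points among the $s_{n_*}^j$ have distance exactly $\eps^2$. The arithmetic progression through them deviates from $(s_{n_*}^j)_j$ by at most $(1+2+3+4)b_{n_*}$. The function $\eps^3\omega(\cdot/\eps^2)$ is $3\eps$-Lipschitz and agrees with $\psi$ on $K_1$. So Lemma~\ref{lm:omega} and Lemma~\ref{lm:graph}(i) give
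\begin{align*}
c_0\eps^3\le\max_j|\Delta\psi(z_{n_*}^j)|+120\eps b_{n_*}\le a_{n_*}+18c_1\eps^3+120\eps b_{n_*}.
\end{align*}
As $18c_1=c_0/2$, it follows that $\mathcal E_{n_*}\ge c_0\eps^3/240$. By \eqref{eq:upper} and the choice of $n_*$,
\begin{align}\label{eq:lower}
\mathcal E_{n_0}\ge\frac{c_0\eps^3}{480}\,m_1^{-(1+\beta)(n_*-n_0)}\ge c'r^{1+\beta},
\end{align}
where $c'>0$ is independent of $r$, $z$ and $v$.
\smallskip

In the fourth step, we use the backward orbits to bound $a_{-1}$ in terms of $a_0$. Let $\bar a:=\sup_{n<0}a_n$ and $\bar b:=\sup_{n\le0}b_n$, both of which are finite. Since $\gamma^\pm\le c_1$, inequality \eqref{eq:rec1} for $n<0$ gives
\begin{align}\label{eq:abar}
\bar a\le\tfrac12(\bar a+a_0)+4\eps\bar b+3h^2/\eps .
\end{align}
By \eqref{eq:start}, $a_1=O(\bar a+a_0+h^2/\eps)$. So for $n\le0$, inequality \eqref{eq:rec2} and Lemma~\ref{lm:T}(iii) give
\begin{align*}
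|\Delta s_{n-1}^j|\le\tfrac12\bar b+O(\eps\bar b+\bar a+a_0+h^2/\eps).
\end{align*}
The invariance of $\tau+v$ gives $|\Delta\tau_{n-1}^j|\le\bar a+a_0$. Therefore $\bar b=O(\bar a+a_0+h^2/\eps)$. Inserting this in \eqref{eq:abar}, we obtain $\bar a=O(a_0+h^2/\eps)$, and so $\mathcal E_0=O(a_0+h^2/\eps)$.
\smallskip

In the fifth step, we combine the last bound with \eqref{eq:start} and \eqref{eq:lower} to get $c'r^{1+\beta}=O(a_0+r^2/\eps)$. Since $\beta<1$, the assertion follows for small $r$.
\end{proof}

We now return to an arbitrary rectangular domain $Q\subset\R^d$.

\begin{thm}\label{thm:main}
Suppose $\sigma\in\{-1,0,1\}^d$ has at least four non-zero entries and $\beta\in(0,1)$. Then there exist a non-empty open set $\mathcal F\subset C^2(Q)$ and a non-empty open box $B$ with closure in $\inter Q$ such that the following holds. For every $n\in\N$ there are $c,r_0>0$ with
\begin{align}\label{eq:main}
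r^{-d}\int_{B_r(x)}|p_\sigma(f)-P|\ \ge\ c\,r^{1+\beta}
\end{align}
for all $f\in\mathcal F$, all $x\in B$, all $0<r\le r_0$ and all polynomials $P$ of degree at most $n$. If $d=4$, then in addition $p_\sigma(f)\in C^1(B)$ for all $f\in\mathcal F$.
\end{thm}

\begin{proof}
(i) We begin with $\sigma=(1,1,1,1)$ and the cube of Section~3. Choose $m$ and $\eps$ according to Lemma~\ref{lm:rough} for the exponent $\beta':=\beta/11$. Let $\mathcal F$ be the set from Section~4, and let $B$ be a box with closure in $\Omega_*$. By Proposition~\ref{prop:rep}, $u:=p(f)$ equals $\phi_0+v\circ Z_0$ on $\Omega_*$. So it is $C^1$ there, with a uniformly bounded gradient. In what follows, the constants are independent of $f$, $x$, $r$ and $P$.

We may assume that the left-hand side of \eqref{eq:main} is at most $r$. Then the mean of $|P-u(x)|$ over $B_r(x)$ is at most $Cr$. By scaling and equivalence of norms on polynomials of degree at most $n$, we have $|DP|\le C$ and $|D^2P|\le C/r$ on $B_r(x)$.

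Let $x(t)$ be the smooth curve with $Z_0(x(t))=Z_0(x)+t(\xi_*,0)$ and with the same $i_0$th coordinate as $x$. The function $\phi_0$ is constant along it. Apply Lemma~\ref{lm:rough} with the radius $r':=c''r^{1/(1-\beta')}$. If $c''$ is small enough, we obtain an $h\le r'$ with
\begin{align*}
\max_j|\Delta\,(u-P)(x(jh))|\ge c\,(r')^{1+\beta'}-C(r')^2/r\ge\tfrac c2\,(r')^{1+\beta'}.
\end{align*}
So for small $r$ there is a point of $B_{r/2}(x)$ at which $|u-P|\ge\lambda:=\frac c8(r')^{1+\beta'}$. Since $u-P$ is $C$-Lipschitz on $B_r(x)$, the integral in \eqref{eq:main} is at least a constant times $\lambda^5$. This proves \eqref{eq:main}, because
\begin{align*}
5\,\frac{1+\beta'}{1-\beta'}-4=1+\frac{10\beta}{11-\beta}\le1+\beta .
\end{align*}

(ii) Monotonic regression is compatible with permutations of the coordinates and with affine changes of each single coordinate. This settles the case $d=4$. For $d>4$ it lets us assume that $\sigma_1=\dots=\sigma_4=1$ and that $Q$ is the product of the cube from (i) with a box. Take $\tilde f$ from the open set in (i). Every $f$ that is sufficiently $C^2$-close to $\tilde f(x_1,\dots,x_4)+\sum_{j>4}\sigma_jx_j$ satisfies the hypothesis of Lemma~\ref{lm:slice}, and all its slices belong to that open set. Integrating the four-dimensional estimate over the remaining variables gives \eqref{eq:main}.
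\end{proof}

\begin{cor}\label{cor:poly}
Suppose $\sigma$ has at least four non-zero entries and $\beta\in(0,1)$. Then there are a polynomial $f$ and a non-empty open box $B\subset Q$ such that $f^*:=p_\sigma(f)$ belongs to $C^1(B)$ and has the following properties.
\begin{itemize}
\item[(i)] At no point $x\in B$ is there an affine function $P$ with $f^*(y)=P(y)+O(|y-x|^{1+\beta})$ as $y\to x$. In particular, $f^*$ is nowhere twice differentiable in $B$.
\item[(ii)] For no non-empty open $B'\subset B$ does $f^*$ belong to $W^{1+\beta,1}(B')$. In particular, $\nabla f^*$ is not of bounded variation on $B'$.
\item[(iii)] For every $n$ there is $c>0$ such that, for all large $k$, one has $\norm{f^*-g}_1\ge c\,k^{-1-\beta}$ whenever $g$ is a polynomial of degree at most $n$ on each cell of the equidistant grid with $k$ cells per direction.
\end{itemize}
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\beta/2$ in four of the monotonic variables. Polynomials are dense in $C^2$, so $\mathcal F$ contains one. We regard it as a function of all $d$ variables. By Lemma~\ref{lm:slice}, $f^*$ is $C^1$ and satisfies \eqref{eq:main} with $\beta/2$ on a box $B$. This gives (i), and summation over the cells contained in $B$ gives (iii).

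Suppose $f^*\in W^{1+\beta,1}(B')$ for a cube $B'\subset B$, and divide $B'$ into cubes $B''$ of side $r$. Poincar\'e's inequality gives
\begin{align*}
\inf_{P\text{ affine}}\int_{B''}|f^*-P|\le Cr^{1+\beta}\int_{B''}\int_{B''}\frac{|\nabla f^*(x)-\nabla f^*(y)|}{|x-y|^{d+\beta}}\,\mathrm dx\,\mathrm dy .
\end{align*}
The sum of the left-hand sides is therefore $O(r^{1+\beta})$, whereas by \eqref{eq:main} it is at least a constant times $r^{1+\beta/2}$. This contradiction proves (ii), since $BV\subset W^{\beta,1}$ on cubes.
\end{proof}

\begin{cor}\label{cor:smooth}
Suppose $\sigma$ has at least four non-zero entries. Then there is an $f\in C^\infty(Q)$ such that $p_\sigma(f)\notin W^{t,1}(\inter Q)$ for every $t>1$.
\end{cor}

\begin{proof}
By Lemma~\ref{lm:slice} and a change of coordinates, it suffices to treat $\sigma=(1,1,1,1)$ on $[0,1]^4$. We will glue together rescaled copies of the examples above.

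First consider the cube $[-H,H]^4$ of Section~3, and let $g\in\mathcal F$ be a fine mollification of $f_1$. Then $|g-f_0|\le\eps$ everywhere, $|g|\le H$ outside $U$, and $g=\pm H$ on $\{\pm\mathfrak m\ge2H/3\}$. Define $u^\pm:=\med(-H,u_0\pm\eps,H)$ on $\{|\mathfrak m|<2H/3\}$ and $u^\pm:=u_0$ elsewhere. These functions are isotonic and equal $u_0\pm\eps$ on $U$. So $p(u^\pm+f_0-u_0)=u^\pm$ by Lemma~\ref{lm:pool}. As $g$ lies between the two functions $u^\pm+f_0-u_0$, we get $u^-\le p(g)\le u^+$. In particular, $p(g)=g=\pm H$ on $\{\pm\mathfrak m\ge2H/3\}$.

For each $n\ge2$, take such a $g$ for $\beta=1/n$. Subtract $H$ from $g$ and from $p(g)$, rescale the cube to $[0,6^{-n}]^4$, and extend both functions by zero to $[0,1]^4$. This gives a smooth function $g_n$ and an isotonic function $u_n$ that satisfy \eqref{eq:char}. The residual $g_n-u_n$ has integral zero and is supported in the shell $\{6^{-n-1}\le\mathfrak m\le6^{-n}\}$. Every $u_j$ with $j\ne n$ is constant on that shell.

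Choose $\delta_n>0$ so small that $f:=\sum_n\delta_ng_n$ converges absolutely in every $C^k$-norm. By \eqref{eq:char}, $p(f)=\sum_n\delta_nu_n$. On the $n$th shell this is $\delta_nu_n$ plus a constant, so $p(f)$ satisfies \eqref{eq:main} with $\beta=1/n$ on some box. The argument for Corollary~\ref{cor:poly}(ii) now excludes every $t>1$.
\end{proof}

We end with some remarks on sharpness. If $\sigma\in\{-1,1\}^d$, then every $\sigma$-monotonic function is differentiable almost everywhere \cite{ChCr}, so \eqref{eq:main} cannot hold with $\beta=0$. Every bounded function of this kind also has bounded variation and thus lies in $W^{t,1}$ for all $t<1$. By Corollary~\ref{cor:smooth}, smoothness of the data does not raise this critical Sobolev order.

For Lipschitz $f$, the grid-constant approximants of \cite{Sc20} (Theorem~4.7) converge to $p_\sigma(f)$ uniformly with order one in the mesh size. By Corollary~\ref{cor:poly}(iii), no method based on grid-wise polynomials of fixed degree attains an order greater than one for all polynomial data, even in the $1$-norm.

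Finally, some hypothesis on $\sigma$ is needed. If $\sigma$ has only one non-zero entry and $f$ is a polynomial, then $p_\sigma(f)$ is semialgebraic, by the averaging formula of \cite{Sc20} (Theorem~6.3) and the Tarski--Seidenberg theorem. It is therefore analytic outside a closed null set. We do not know what happens with two or three non-zero entries. Our construction does not extend to these cases, because the return map would then act on a space of dimension at most one.

\begin{small}
\begin{thebibliography}{99}

\bibitem{ChCr} Y. Chabrillac, J.-P. Crouzeix: Continuity and differentiability properties of monotone real functions of several real variables. Math. Programming Stud. 30 (1987), 1--16.

\bibitem{GrJo10} P. Groeneboom, G. Jongbloed: Generalized continuous isotonic regression. Statist. Probab. Lett. 80 (2010), 248--253.

\bibitem{HiPuSh} M. W. Hirsch, C. C. Pugh, M. Shub: Invariant Manifolds. Lecture Notes in Mathematics 583, Springer, 1977.

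\bibitem{KaMaYo} J. L. Kaplan, J. Mallet-Paret, J. A. Yorke: The Lyapunov dimension of a nowhere differentiable attracting torus. Ergodic Theory Dynam. Systems 4 (1984), 261--281.

\bibitem{KaHa} A. Katok, B. Hasselblatt: Introduction to the Modern Theory of Dynamical Systems. Cambridge University Press, 1995.

\bibitem{LiDu14} L. Lin, D. B. Dunson: Bayesian monotone regression using Gaussian process projection. Biometrika 101 (2014), 303--317.

\bibitem{Li19} L. Lin, B. St. Thomas, W. W. Piegorsch, J. Scott, C. Carvalho: A projection approach for multiple monotone regression. arXiv:1911.07553.

\bibitem{Mi} J. Milnor: Topology from the Differentiable Viewpoint. University Press of Virginia, 1965.

\bibitem{Na} L. Nachbin: Topology and Order. Van Nostrand, 1965.

\bibitem{Pl74} R. V. Plykin: Sources and sinks of A-diffeomorphisms of surfaces. Math. USSR-Sb. 23 (1974), 233--253.

\bibitem{RoWrDy} T. Robertson, F. T. Wright, R. L. Dykstra: Order Restricted Statistical Inference. Wiley, 1988.

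\bibitem{Sc20} J. Schmid: Approximation, characterization, and continuity of multivariate monotonic regression functions. arXiv:2009.02317.

\bibitem{WeLaCa} T. Westling, M. van der Laan, M. Carone: Correcting an estimator of a multivariate monotone function with isotonic regression. arXiv:1810.09022.

\end{thebibliography}
\end{small}

\end{document}
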